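# Gradient Descent on Point Clouds of Shapes and Its Implicit Perimeter Regularisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hauptmann, Korolev and Thorpe minimise an energy over a sampled manifold by alternating a gradient step along averaged local PCA planes with a projection step. Their theory requires a smooth manifold, but their application uses images of discs, which form a manifold with no tangent planes. We determine the continuum limit of their scheme on such manifolds of shapes, when each PCA uses $k$ of the $n$ samples and each step averages over $K\gg k$ of them. After a change of time scale, the limit is a shape gradient flow with an additional drift created by the projection. For uniformly sampled discs of fixed contrast it is a gradient flow of the energy plus $\gamma$ times the total variation, with $\gamma$ proportional to $(K^2/(kn))^{1/3}$.

**Keywords:** optimisation on manifolds, non-differentiable image manifolds, implicit regularisation

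**MSC:** 65K10, 49Q10, 65J20

## 1 Introduction

Images with edges can have few degrees of freedom without forming a smooth manifold. Moving an edge by $\delta$ changes an image by about $\sqrt\delta$ in $L^2$, so a family of indicator functions is nowhere differentiable.

This matters for the point-cloud gradient descent of Hauptmann, Korolev and Thorpe [11]. Their convergence proof assumes positive reach and shows that an average of local PCA projections approximates the tangent projection. Their imaging experiment uses indicator functions of discs. There they also omit the total variation penalty, arguing that the projection step regularises in its place [11, Sections 4.2 and 4.4]. We ask what the scheme computes when there is no tangent plane to approximate, and which regulariser the projection supplies.

**Optimisation on sampled manifolds.** Other methods estimate the geometry by moving least squares [16] or from a score function [12]. Like [11], they are analysed on manifolds that are at least $C^2$. The projection step is related to the nearest-neighbour mean shift [9], which descends the squared distance to a measure of Chazal, Cohen-Steiner and Mérigot [5]. We use that function for our energy estimates.

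**Non-differentiable image manifolds.** Donoho and Grimes [7] obtained Riemannian metrics on families of shapes by smoothing and renormalising. Wakin, Donoho, Choi and Baraniuk [17] showed that approximate tangent planes keep turning as the scale decreases, and proposed a multiscale Newton method. Alberti, Arroyo and Santacesaria [1] proved stability estimates for inverse problems on such manifolds, and convergence of a Landweber method in a known chart. We know of no convergence theorem for a descent method that sees only samples of such a manifold.

**Moving interfaces.** Alternately blurring and thresholding an indicator function produces mean curvature flow [14, 8]. The regularisation found here is a relative of that effect, although the scheme applies neither a spatial filter nor a threshold. We identify the velocity by testing against translations of an edge profile, as is usual for diffuse interfaces [15]. The profile solves the "optimal city" problem [2]. Convexity of discrete optimisers for that problem was proved in any norm in [6], and we obtain the uniqueness we need by McCann's method [13].

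**Main contributions.** Let $d$ be the number of shape parameters, and put $h=(k/n)^{1/d}$ and $H=(K/n)^{1/d}$. For $k\ll K$, the averaged PCA projection tends to zero in operator norm. Nevertheless the scheme, with fixed step sizes $\tau$ and $\eta$, has a nontrivial limit (Theorem 2.10). The mean displacement of the shape parameter per iteration is

$$-\tau(1-\eta)\,h\,S\nabla E-\eta H^2G^{-1}\nabla\mathcal R .$$

Here $E$ is the energy of the shape. The matrices $S,G$ and the regulariser $\mathcal R$ come from two explicit problems on $\mathbb R^d$. We also identify the blurred edge of the iterates and prove convergence for large times (Theorem 2.11).

For uniformly sampled discs we verify the required spectral gap and show that $\mathcal R$ is a multiple of the total variation (Theorem 3.2). This gives a sharp threshold:

- If $K\ll\sqrt{kn}$, the scheme descends the energy.
- If $K\asymp\sqrt{kn}$, it descends the energy plus a total variation penalty.
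- If $K\gg\sqrt{kn}$, it ignores the energy and follows curve shortening flow.

**Organisation of the paper.** Section 2 develops the general theory and Section 3 treats discs. Section 4 summarises the results and their limitations.

## 2 Gradient Descent on Manifolds of Shapes

Let $Z\subset\mathbb R^N$ be bounded and open, let $\Theta\subset\mathbb R^d$ be bounded, open and convex, and let $f:\mathbb R^N\times\mathbb R^d\to\mathbb R$ be smooth. Define

$$\Omega_\theta=\{z\in Z:f(z,\theta)>0\},\qquad X(\theta)=\mathbf 1_{\Omega_\theta},\qquad \mathcal M=X(\bar\Theta)\subset L^2(Z).$$

We write $L(\theta,s)=\{z\in Z:|f(z,\theta)|\le s\}$ for a layer around the edge. Unmarked norms and inner products are those of $L^2(Z)$. Limits are taken as $n\to\infty$, the notation $a\ll b$ means $a/b\to0$, and estimates are asserted for large $n$.

### 2.1 The setting and the scheme

We make four assumptions.

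**(A1) Shapes.** The function $f$ is negative on $\partial Z\times\bar\Theta$, and neither $\nabla_zf$ nor $\nabla_\theta f$ vanishes on its zero set in $\bar Z\times\bar\Theta$. The map $X$ is injective on $\bar\Theta$. For every $\theta\in\bar\Theta$,

$$F_\theta(u)=\int_{\partial\Omega_\theta}|v_\theta(\omega)\cdot u|\,d\omega,\qquad v_\theta=\frac{\nabla_\theta f}{|\nabla_zf|},$$

is a norm on $\mathbb R^d$.

**(A2) Samples.** The probability measure $\mu$ on $\Theta$ has a positive density $\rho\in C^2(\bar\Theta)$. There are $\theta_1,\dots,\theta_n\in\Theta$ and a partition of $\Theta$, up to a null set, into sets $Q_i\subset\bar B(\theta_i,\ell)$ with $\mu(Q_i)=1/n$. Each sample $x_i:Z\to[0,1]$ equals $X(\theta_i)$ outside $L(\theta_i,\ell)$.

**(A3) Gradient.** The map $g:L^2(Z)\to C(\bar Z)$ is continuous.

**(A4) Scales.** With $h=(k/n)^{1/d}$, $H=(K/n)^{1/d}$ and $\sigma=h+H^2$,

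$$\ell\ll h\ll H\ll1,\qquad \ell H\ll\sigma^2,\qquad h/\sigma\to\alpha\in[0,1].$$

In particular $\ell\ll\sigma\ll H$. Assumption (A2) allows exact indicator functions, and also images with pixels of size $O(\ell)$. If the $\theta_i$ are independent with law $\mu$ and $d\ge3$, then almost surely the partition exists for large $n$ with $\ell=C(\log n/n)^{1/d}$ [10, Theorem 1.1]. Assumption (A3) holds for the gradient of $\mathcal E(x)=\frac12\|Ax-y\|_Y^2$ when $A^*$ is bounded into $C(\bar Z)$. We do not require $g$ to be a gradient.

Fix a rank $q$ and step sizes $\tau>0$ and $\eta\in(0,1]$. Let $\Pi_i$ be the projection onto the $q$ leading eigenvectors of the centred covariance of the $k$ nearest neighbours of $x_i$, discarding any with eigenvalue zero. Let $I(\xi)$ index the $K$ nearest neighbours of $\xi$. Ties are broken arbitrarily. Set

$$\widehat\Pi=\frac1K\sum_{i\in I(\xi)}\Pi_i,\qquad m=\frac1K\sum_{i\in I(\xi)}x_i,\qquad w=\xi-m.$$

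One iteration $\xi\mapsto\xi^+$ of [11, Algorithms 1 and 2], in which $\eta$ is called $\tau_n\lambda$, is

$$\tilde\xi=\xi-\tau\widehat\Pi g(\xi),\qquad \xi^+=\tilde\xi-\eta(\mathrm{Id}-\widehat\Pi)(\tilde\xi-m).$$

Equivalently,

$$\xi^+-m=\big((1-\eta)\mathrm{Id}+\eta\widehat\Pi\big)\big(w-\tau\widehat\Pi g(\xi)\big).\tag{2.1}$$

The scheme does not know the parameters $\theta_i$. For the analysis we define

$$\vartheta(\xi)=\frac1K\sum_{i\in I(\xi)}\theta_i,\qquad \mathcal D(\xi)=\frac1{2K}\sum_{i\in I(\xi)}\|\xi-x_i\|^2 .$$

We next record the local geometry. Fix $\theta_*\in\bar\Theta$ and let $\Sigma=\partial\Omega_{\theta_*}$. In a tubular neighbourhood of $\Sigma$, reparametrise the normal coordinate so that Lebesgue measure is $d\omega\,dr$. For $\theta$ near $\theta_*$, the implicit function theorem describes $\Omega_\theta$ there as $\{r<\Gamma(\omega,\theta)\}$, with $\Gamma$ smooth and $\nabla_\theta\Gamma(\cdot,\theta_*)=v_{\theta_*}$. Hence

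$$\Delta(\theta,\theta'):=\|X(\theta)-X(\theta')\|^2=\int_\Sigma|\Gamma(\omega,\theta)-\Gamma(\omega,\theta')|\,d\omega,\qquad F_\theta(u)=\int_\Sigma|\nabla_\theta\Gamma(\omega,\theta)\cdot u|\,d\omega.\tag{2.2}$$

Thus $\Delta(\theta,\theta')=F_\theta(\theta'-\theta)+O(|\theta'-\theta|^2)$. Injectivity and compactness give

$$c|\theta-\theta'|\le\Delta(\theta,\theta')\le C|\theta-\theta'|\quad\text{on }\bar\Theta\times\bar\Theta.\tag{2.3}$$

Also $|L(\theta,s)|\le Cs$, and $X(\theta')-X(\theta)$ vanishes outside $L(\theta,C|\theta'-\theta|)$.

Define the continuous vector field $p(\theta)=\int_{\partial\Omega_\theta}g(X(\theta))\,v_\theta\,d\omega$. The same coordinates give

$$\langle\phi,X(\theta')-X(\theta)\rangle=p(\theta_*)\cdot(\theta'-\theta)+o(|\theta'-\theta|)\tag{2.4}$$

when $\theta,\theta'\to\theta_*$ and $\phi\to g(X(\theta_*))$ uniformly. In particular, if $g=\nabla\mathcal E$ then $p=\nabla E$, where $E=\mathcal E\circ X$.

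By a *dipole* we mean a compactly supported finite signed measure on $\mathbb R^d$ with total mass zero. For dipoles set

$$\langle\beta,\beta'\rangle_\theta=-\frac12\iint F_\theta(u-u')\,d\beta\,d\beta'=\int_{\partial\Omega_\theta}\int_{\mathbb R}\beta\{v_\theta\cdot u>r\}\,\beta'\{v_\theta\cdot u>r\}\,dr\,d\omega,\tag{2.5}$$

and $J_{\vartheta,s}\beta=s^{-1/2}\int X(\vartheta+su)\,d\beta(u)$. We use three facts about dipoles with uniformly bounded supports and total variations.

- Weak convergence implies convergence in $\|\cdot\|_\theta$, because $F_\theta$ is continuous.
- Since $\int\beta\{v\cdot u>r\}\,dr=v\cdot\int u\,d\beta$, the Cauchy–Schwarz inequality gives
$$\Big|\int u\,d\beta\Big|\le C\|\beta\|_\theta.\tag{2.6}$$
- By polarisation and (2.2), uniformly as $(\vartheta,s)\to(\theta_*,0)$,
$$\langle J_{\vartheta,s}\beta,J_{\vartheta,s}\beta'\rangle=\langle\beta,\beta'\rangle_{\theta_*}+o(1).\tag{2.7}$$

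### 2.2 The continuum time flow

The first of two local problems describes the $K$ neighbours of an iterate. Let $\mathcal A_\theta$ be the set of probability densities on $\mathbb R^d$ that have finite first moment and are bounded by $\rho(\theta)$. Define

$$\mathcal V_\theta(\nu)=\frac14\iint F_\theta(u-u')\,d\nu\,d\nu,\qquad \mathcal R(\theta)=\inf_{\mathcal A_\theta}\mathcal V_\theta .$$

Call $\nu\in\mathcal A_\theta$ *self-consistent* if it minimises $\nu'\mapsto\int(F_\theta*\nu)\,d\nu'$ over $\mathcal A_\theta$.

**Proposition 2.1.** *The functional $\mathcal V_\theta$ has a unique minimiser $\nu_\theta$ with mean zero, and $\nu_\theta=\rho(\theta)\mathbf 1_{U_\theta}$ for a convex body $U_\theta$. The self-consistent densities are exactly its translates. Moreover $\mathcal R\in C^1(\Theta)$, the density $\nu_\theta$ is weakly continuous in $\theta$, and*

$$a\cdot G(\theta)a'=\langle\partial_a\nu_\theta,\partial_{a'}\nu_\theta\rangle_\theta\qquad(a,a'\in\mathbb R^d)$$

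*defines a continuous positive definite matrix field.*

*Proof.* We drop $\theta$ until the last step.

*Step 1: self-consistent densities.* Let $\nu$ be self-consistent. The function $\phi=F*\nu$ is convex, coercive and $C^1$. By the bathtub principle there is $c$ such that $\nu=\rho$ on $\{\phi<c\}$ and $\nu=0$ on $\{\phi>c\}$. If $c=\min\phi$, then $\nabla\phi=0$ holds $\nu$-almost everywhere. This contradicts $\int u\cdot\nabla\phi\,d\nu=2\mathcal V(\nu)>0$. So $\{\phi=c\}$ is null, and $\nu=\rho\mathbf 1_U$ for the convex body $U=\{\phi\le c\}$.

*Step 2: existence.* If $\nu$ has mean zero, Jensen's inequality gives $\int F\,d\nu\le4\mathcal V(\nu)$. Centred minimising sequences are therefore tight, and a minimiser exists by lower semicontinuity. Differentiating along $(1-t)\nu+t\nu'$ shows that every minimiser is self-consistent.

*Step 3: uniqueness.* Let $\nu_0=\rho\mathbf 1_U$ be self-consistent and let $\nu_1$ be a minimiser. There is a gradient $T$ of a convex function that pushes $\nu_0$ to $\nu_1$ [4]. Put $T_t=(1-t)\mathrm{id}+tT$. By [13], the measures $\nu_t=(T_t)_\#\nu_0$ have densities satisfying $\nu_t(T_tu)\det DT_t(u)=\rho$ for almost every $u\in U$, where $DT$ is the Alexandrov derivative. Hence $\det DT=1$, $\det DT_t\ge1$ and $\nu_t\in\mathcal A$.

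The function $t\mapsto\mathcal V(\nu_t)$ is convex. Its right derivative at zero equals that of $\frac12\int(F*\nu_0)\,d\nu_t$, which is nonnegative by self-consistency. Since $\nu_1$ is a minimiser, the function is constant. So $\nu_0$ and $\nu_{1/2}$ are minimisers too.

Step 1, applied to $\nu_{1/2}$, gives $\det\frac12(\mathrm{Id}+DT)=1=\det DT$. By the AM–GM inequality, $DT=\mathrm{Id}$ almost everywhere on $U$. The distributional derivative of $T$ is thus at least $\mathrm{Id}$ in the interior of the convex set $U$, so $T-\mathrm{id}$ is monotone there. It follows that

$$\mathrm{Var}(\nu_1)\ge\mathrm{Var}(\nu_0)+\mathrm{Var}_{\nu_0}(T-\mathrm{id}).$$

Exchanging $\nu_0$ and $\nu_1$ shows that their variances agree. Hence $T$ is a translation.

*Step 4: dependence on $\theta$.* We have $|F_\theta*\nu_\theta-F_\theta|\le4\mathcal R(\theta)$. So $U_\theta$, which has volume $1/\rho(\theta)$, lies between two $F_\theta$-balls whose radii differ by a bounded amount. The sets $U_\theta$ are therefore uniformly bounded, and by convexity so are their perimeters. Compactness and uniqueness give weak continuity of $\nu_\theta$ and of the dipoles $\partial_a\nu_\theta$. Thus $G$ is continuous, and it is positive definite by (2.6).

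By dilation, $\rho(\theta)^{1/d}\mathcal R(\theta)$ is the minimum of $\mathcal V_\theta$ over the weak-$*$ compact set of probability densities $\nu\le1$ on a fixed large ball. By (2.2) and $\nabla_\theta\Gamma\ne0$, the gradient $\nabla_\theta\mathcal V_\theta(\nu)$ exists and is jointly continuous in $(\theta,\nu)$. It takes the same value at all minimisers, since they are translates. Danskin's theorem [3, Theorem 4.13] then gives $\mathcal R\in C^1$. ∎

The second problem describes the local PCA. Let $\kappa_\theta$ be the uniform probability density on the centred $F_\theta$-ball of volume $1/\rho(\theta)$. Let $\mathcal K_\theta$ be the nonnegative Hilbert–Schmidt operator on $L^2(\mathbb R^d)$ with kernel

$$\sqrt{\kappa_\theta(u)\kappa_\theta(u')}\;\langle\delta_u-\kappa_\theta,\delta_{u'}-\kappa_\theta\rangle_\theta .$$

Write its positive eigenvalues as $\Lambda_1\ge\Lambda_2\ge\cdots$, with orthonormal eigenfunctions $\psi_l\sqrt{\kappa_\theta}$. Equivalently, $(\Lambda_l,\psi_l)$ are eigenpairs of the form $\|\psi\kappa_\theta\|_\theta^2$ on the mean zero functions in $L^2(\kappa_\theta)$. On $\mathcal O=\{\theta\in\Theta:\Lambda_q>\Lambda_{q+1}\}$ define

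$$S(\theta)=\sum_{l=1}^q\Lambda_l^{-1}\bar u_l\bar u_l^\top,\qquad \bar u_l=\int u\,\psi_l\,d\kappa_\theta .$$

Since $\mathcal K_\theta$ is continuous in Hilbert–Schmidt norm, $\mathcal O$ is open and $S$ is continuous. The limiting flow is

$$\dot\theta=b(\theta):=-\alpha\tau(1-\eta)\,S(\theta)p(\theta)-(1-\alpha)\eta\,G(\theta)^{-1}\nabla\mathcal R(\theta).\tag{2.8}$$

**Remark 2.2.** For each $\theta$ there are infinitely many ranks $q$ such that $\theta\in\mathcal O$ and $S(\theta)$ is positive definite. Indeed, fix $\omega$. By (2.5) and continuity of $v_\theta$, the form is positive on every nonzero mean zero function of $v_\theta(\omega)\cdot u$. So there are infinitely many $\Lambda_l$, and they tend to zero. If $a$ is orthogonal to every $\bar u_l$, the form vanishes at $\psi=a\cdot u$, and (2.6) forces $a=0$. For discs we show in Section 3 that $q=d$ suffices.

### 2.3 Consistency of the two steps

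The following overlap estimate plays the role that positive reach plays for smooth manifolds.

**Lemma 2.3.** *Fix $R\ge1$. Let $\nu$ be a measure on $\Theta\cap B(\vartheta,RH)$ with density at most $RH^{-d}$. If $y_\theta\in L^2(Z)$ vanishes outside $L(\theta,s)$, where $s\le RH$, then*

$$\Big\|\int y_\theta\,d\nu\Big\|^2\le C_R\frac sH\int\|y_\theta\|^2\,d\nu .$$

*Proof.* Suppose $z\in L(\theta,s)$ for some $\theta$ in the support of $\nu$. By (A1), some directional derivative of $f(z,\cdot)$ is at least $c$ throughout the ball. Hence $\nu\{\theta:z\in L(\theta,s)\}\le Cs/H$. Apply the Cauchy–Schwarz inequality for each $z$ and integrate. ∎

Let $\nu^\xi$ be the restriction of $H^{-d}\mu$ to $\bigcup_{i\in I(\xi)}Q_i$. It is a probability measure. For any probability measure $\nu$ on $\Theta$, put $m_\nu=\int X\,d\nu$ and

$$\mathcal D(\xi,\nu)=\frac12\int\|\xi-X\|^2\,d\nu=\frac12\|\xi-m_\nu\|^2+\frac14\iint\Delta\,d\nu\,d\nu.\tag{2.9}$$

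**Lemma 2.4.** *Suppose $\mathcal D(\xi)\le AH$ and write $\vartheta=\vartheta(\xi)$. The following hold with constants depending on $A$.*

1. *The measure $\nu^\xi$ is supported in $B(\vartheta,CH)$, and $\|\xi-X(\vartheta)\|^2\le CH$.*
2. *$\|\widehat\Pi\|_{\rm op}\le Ch/H$ and $\|\widehat\Pi g(\xi)\|\le Ch/\sqrt H$.*
3. *$\mathcal D(\xi^+)\le\mathcal D(\xi)-c\|w\|^2+Ch^2/H$.*
4. *$\|m-m_{\nu^\xi}\|\le C\ell/\sqrt H$ and $|\mathcal D(\xi)-\mathcal D(\xi,\nu^\xi)|\le C\ell$. Every probability measure $\nu\le H^{-d}\mu$ supported in $B(\vartheta,RH)$ satisfies*
$$\mathcal D(\xi,\nu^\xi)\le\mathcal D(\xi,\nu)+C_R\ell.\tag{2.10}$$

*Proof.* Set $\hat X=x_i$ on $Q_i$. Then $\hat X(\theta)-X(\theta)$ is bounded by one and vanishes outside $L(\theta,C\ell)$. Therefore

$$\|\hat X(\theta)-\hat X(\theta')\|^2=\Delta(\theta,\theta')+O(\ell).\tag{2.11}$$

(1) By (A2) and convexity of $\Theta$, every $\theta_i$ has at least $K$ sample parameters within $CH$ of it. The sample nearest to $\xi$ is within $\sqrt{2AH}$ of $\xi$. So all $K$ neighbours are within $C\sqrt H$ of $\xi$, and (2.3) gives the claim.

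(2) Likewise, the $k$ neighbours of $x_i$ have parameters within $Ch$ of $\theta_i$. The range of $\Pi_i$ lies in the span of their differences, so its elements vanish outside $L(\theta_i,Ch)$. Lemma 2.3 for $\nu^\xi$ gives

$$\|\widehat\Pi y\|^2\le\frac{Ch}H\cdot\frac1K\sum_{i\in I(\xi)}\|\Pi_iy\|^2=\frac{Ch}H\langle y,\widehat\Pi y\rangle .$$

This proves the first bound. For the second, $g$ is bounded in $C(\bar Z)$ near the compact set $\mathcal M$, so $\|\Pi_ig(\xi)\|^2\le Ch$.

(3) Using the old neighbours as competitors gives

$$\mathcal D(\xi^+)-\mathcal D(\xi)\le\tfrac12\|\xi^+-m\|^2-\tfrac12\|w\|^2.$$

By (2.1) and part (2), $\|\xi^+-m\|\le(1-\eta/2)(\|w\|+Ch/\sqrt H)$. Young's inequality gives the claim.

(4) Lemma 2.3 gives $\|\int(\hat X-X)\,d\nu\|\le C\ell/\sqrt H$. By this and (2.11), replacing $X$ with $\hat X$ changes each term on the right of (2.9) by $O(\ell)$. So

$$\mathcal D(\xi,\nu)=\tfrac12\sum_i\nu(Q_i)\|\xi-x_i\|^2+O(\ell).$$

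Since $\nu(Q_i)\le1/K$, the first term is at least $\mathcal D(\xi)$, with equality for $\nu=\nu^\xi$. ∎

Call a sequence $\xi=\xi_n$ *relaxed at* $\theta_*\in\Theta$ if

$$\mathcal D(\xi)=O(H),\qquad\|w\|^2=o(H),\qquad\vartheta=\vartheta(\xi)\to\theta_*.$$

For such a sequence write $\nu_*=\nu_{\theta_*}$, $\rho_*=\rho(\theta_*)$ and $F=F_{\theta_*}$. Let $\nu_n$ be the density of $\nu^\xi$ in the variable $u=(\theta-\vartheta)/H$.

**Lemma 2.5.** *If $\xi$ is relaxed at $\theta_*$, then $\nu_n\to\nu_*$ in $L^2(\mathbb R^d)$, $\mathcal D(\xi)/H\to\mathcal R(\theta_*)$, and*

$$\xi=\int X(\vartheta+Hu)\,d\nu_*(u)+o(\sqrt H).\tag{2.12}$$

*Proof.* The $\nu_n$ have uniformly bounded supports and means $O(\ell/H)$, and $\nu_n\le\rho_*+o(1)$. Let $\nu\in\mathcal A_{\theta_*}$ be a subsequential weak limit. We have $\xi=m_{\nu^\xi}+o(\sqrt H)$, so (2.7) gives, locally uniformly in $u$,

$$H^{-1}\|\xi-X(\vartheta+Hu)\|^2\to\|\nu-\delta_u\|_{\theta_*}^2=(F*\nu)(u)-2\mathcal V_{\theta_*}(\nu).\tag{2.13}$$

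Any compactly supported probability density $\nu'$ with $\sup\nu'<\rho_*$ gives a competitor in (2.10). Hence $\int F*\nu\,d\nu\le\int F*\nu\,d\nu'$. By approximation $\nu$ is self-consistent, and since it has mean zero, $\nu=\nu_*$. The convergence is strong because $\int\nu_n^2\le\rho_*+o(1)=\int\nu_*^2+o(1)$. The other claims follow from (2.7) and from integrating (2.13) against $\nu_n$. ∎

The blurred images in (2.12) do have tangent vectors, namely

$$Y_a=J_{\vartheta,H}(-\partial_a\nu_*),\qquad a\in\mathbb R^d.$$

By (2.7), $\langle Y_a,Y_{a'}\rangle\to a\cdot G(\theta_*)a'$.

**Lemma 2.6.** *Let $\xi$ be relaxed at $\theta_*$ and let $0<s\ll H$. Let $T=\mathrm{id}+sV_n$, where $V_n$ is bounded in $C^1$ near $\theta_*$ and $V_n(\vartheta)\to a$. Then*

$$\frac{\sqrt H}s\int\big(X(T\theta)-X(\theta)\big)\,d\nu^\xi(\theta)=Y_a+o(1).$$

*The left side is bounded uniformly over fields $V_n$ with a common $C^1$ bound.*

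*Proof.* Write the left side as $\mathcal L_n\nu_n$, where $\mathcal L_n$ is linear on functions of $u$ supported in a fixed ball. By Lemma 2.3, $\|\mathcal L_n\phi\|\le C\|\phi\|_{L^2(\mathbb R^d)}$.

For smooth $\phi$ we have $\mathcal L_n\phi=J_{\vartheta,H}\big(\frac Hs(\tilde T_\#\phi-\phi)\big)$, where $\tilde Tu=u+\frac sHV_n(\vartheta+Hu)$. The fields $u\mapsto V_n(\vartheta+Hu)$ converge to the constant $a$ in $C^1_{\rm loc}$. Hence $\frac Hs(\tilde T_\#\phi-\phi)\to-\partial_a\phi$ uniformly, and

$$\limsup_n\|\mathcal L_n\nu_n-Y_a\|\le C\|\nu_*-\phi\|_{L^2(\mathbb R^d)}+\|\partial_a\nu_*-\partial_a\phi\|_{\theta_*}.$$

Both terms tend to zero along mollifications $\phi$ of $\nu_*$. ∎

We now show that averaging the PCA projections makes the gradient step tangent to the family of blurred images.

**Lemma 2.7.** *If $\xi$ is relaxed at $\theta_*\in\mathcal O$, then*

$$\frac{\sqrt H}h\,\widehat\Pi g(\xi)=Y_{S(\theta_*)p(\theta_*)}+o(1).$$

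*Proof.* Evaluate $p,S,\kappa,\mathcal K$ at $\theta_*$, and set

$$\psi=\sum_{l\le q}\Lambda_l^{-1}(p\cdot\bar u_l)\psi_l,\qquad\beta=\psi\kappa.$$

Then $\beta$ is a dipole and $\int u\,d\beta=Sp$.

Take any sequence of indices $i\in I(\xi)$. Restrict $h^{-d}\mu$ to the cells of the $k$ neighbours of $x_i$, and let $\kappa_n$ be the resulting probability density in the variable $u=(\theta-\theta_i)/h$. Its support is uniformly bounded, and $h^{-1}\|\hat X(\theta_i+hu)-x_i\|^2\to F(u)$ locally uniformly. So the support lies between two $F$-balls whose radii differ by $o(1)$. Since the mass is one, $\kappa_n\to\kappa$ in $L^1$.

Let $\bar x$ be the mean of these neighbours. Define $A_n:L^2(\mathbb R^d)\to L^2(Z)$ by

$$A_n\phi=h^{-1/2}\int\big(\hat X(\theta_i+hu)-\bar x\big)\phi(u)\sqrt{\kappa_n(u)}\,du .$$

Then $hA_nA_n^*$ is the local covariance. By (2.7) and (2.11), $A_n^*A_n\to\mathcal K$ in Hilbert–Schmidt norm. Choose a continuous function $\chi$ that vanishes near $[0,\Lambda_{q+1}]$ and equals $1/t$ near $[\Lambda_q,\Lambda_1]$. For large $n$,

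$$\Pi_i=A_n\chi(A_n^*A_n)A_n^*.$$

By (2.4), $h^{-1/2}A_n^*g(\xi)\to(p\cdot u)\sqrt\kappa$ in $L^2$. The operator $\chi(\mathcal K)$ maps this limit to $\psi\sqrt\kappa$. Therefore $h^{-1/2}\Pi_ig(\xi)=J_{\theta_i,h}\beta+o(1)$. The indices were arbitrary, so this holds uniformly over $I(\xi)$.

For $\theta\in Q_i$ put $y_\theta=\Pi_ig(\xi)-\int X(\theta+hu)\,d\beta(u)$. Then $\|y_\theta\|=o(\sqrt h)$ uniformly, and $y_\theta$ vanishes outside $L(\theta,Ch)$. By Lemma 2.3,

$$\widehat\Pi g(\xi)=\iint\big(X(\theta+hu)-X(\theta)\big)\,d\nu^\xi(\theta)\,d\beta(u)+o(h/\sqrt H).$$

Apply Lemma 2.6 with $s=h$ for each $u$, and then dominated convergence. The result follows because $\int Y_u\,d\beta(u)=Y_{Sp}$. ∎

The projection step also has a tangential part. Write $e=\sqrt H\|w\|/\sigma$.

**Lemma 2.8.** *If $\xi$ is relaxed at $\theta_*$, then for every $a\in\mathbb R^d$,*

$$\frac{\sqrt H}\sigma\langle w,Y_a\rangle=(1-\alpha)\,a\cdot\nabla\mathcal R(\theta_*)+o(1+e).$$

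*Proof.* Let $T_t$ be the local flow of the field $\rho_*a/\rho$, which preserves $\mu$. Put $s=\sqrt{\ell H}$, so that $s\ll\sigma$. Let $\nu=\nu^\xi$ and $\nu'=(T_s)_\#\nu$. Then $\nu'$ is a competitor in (2.10), and expanding (2.9) gives

$$\langle\xi-m_\nu,m_{\nu'}-m_\nu\rangle\le\frac12\|m_{\nu'}-m_\nu\|^2+\mathcal I+C\ell,\tag{2.14}$$

where $\mathcal I=\frac14\iint[\Delta(T_s\theta,T_s\theta')-\Delta(\theta,\theta')]\,d\nu\,d\nu$.

To evaluate $\mathcal I$, put $\Gamma_t(\omega,\theta)=\Gamma(\omega,T_t\theta)$, $v=v_{\theta_*}$ and $\dot v=\partial_t\nabla_\theta\Gamma_t(\cdot,\theta_*)|_{t=0}$. Uniformly for $0\le t\le s$ and bounded $u,u'$, the quantity

$$H^{-1}\big(\Gamma_t(\omega,\vartheta+Hu)-\Gamma_t(\omega,\vartheta+Hu')\big)$$

tends to $v\cdot(u-u')$, and its $t$-derivative tends to $\dot v\cdot(u-u')$. Since $v\ne0$, equation (2.2), Lemma 2.5 and dominated convergence give

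$$\frac{\mathcal I}{sH}\to\frac14\int_\Sigma\iint\operatorname{sign}\big(v\cdot(u-u')\big)\,\dot v\cdot(u-u')\,d\nu_*\,d\nu_*\,d\omega .$$

The limit is the derivative at zero of $\varphi(t)=\mathcal V_{T_t\theta_*}\big(DT_t(\theta_*)_\#\nu_*\big)$. The density appearing here is bounded by $\rho_*/\det DT_t(\theta_*)=\rho(T_t\theta_*)$. Thus $\varphi(t)\ge\mathcal R(T_t\theta_*)$ for small $t$ of either sign, with equality at zero. Hence $\varphi'(0)=a\cdot\nabla\mathcal R(\theta_*)$.

Lemma 2.6 gives $m_{\nu'}-m_\nu=sH^{-1/2}(Y_a+o(1))$, and Lemma 2.4 gives $\xi-m_\nu=w+O(\ell/\sqrt H)$. Multiply (2.14) by $H/(s\sigma)$ to obtain

$$\frac{\sqrt H}\sigma\langle w,Y_a\rangle\le\frac{H^2}\sigma a\cdot\nabla\mathcal R(\theta_*)+C\frac s\sigma+C\frac{\ell H}{s\sigma}+o(1+e).$$

Here $H^2/\sigma\to1-\alpha$ and $\ell H/(s\sigma)=s/\sigma\to0$. Replacing $a$ with $-a$ gives the reverse inequality. ∎

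### 2.4 Convergence of the scheme

Let $\xi^{j+1}=(\xi^j)^+$, with corresponding $\vartheta^j$, $w^j$, $e_j$ and $Y_a^j$. By (2.1),

$$\xi^+-\xi=-\eta w-\tau(1-\eta)\widehat\Pi g(\xi)+\eta\widehat\Pi\big(w-\tau\widehat\Pi g(\xi)\big).$$

If $\mathcal D(\xi)\le AH$, Lemma 2.4 therefore gives

$$\|\xi^+-\xi\|\le C\sigma H^{-1/2}(1+e).\tag{2.15}$$

If $\xi$ is relaxed at $\theta_*\in\mathcal O$, then Lemmas 2.7 and 2.8, together with $\|\widehat\Pi\|_{\rm op}\to0$, give

$$\frac{\sqrt H}\sigma\langle\xi^+-\xi,Y_a\rangle=a\cdot G(\theta_*)b(\theta_*)+o(1+e).\tag{2.16}$$

We sum this identity over windows of $W=\lceil H/\sigma\rceil$ steps. Note that $W\to\infty$ and $W\sigma/H\to1$.

**Lemma 2.9.** *Let $j_0=j_0(n)$ and suppose $\vartheta^{j_0}\to\theta_*\in\mathcal O$. Suppose that, for fixed $A$ and $B$, we have $\mathcal D(\xi^j)\le AH$ for $j_0\le j\le j_0+W$ and $\sum_{j=j_0}^{j_0+W}e_j^2\le BW$. Then*

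$$\frac{\vartheta^{j_0+W}-\vartheta^{j_0}}{W\sigma}\to b(\theta_*).$$

*Proof.* By (2.15), the path has length $O(\sqrt H)$ within the window. Lemma 2.4 and (2.3) then give $\vartheta^j-\vartheta^{j_0}=O(H)$. Also $\|w^j\|^2\le BW\sigma^2/H=o(H)$. So every sequence of iterates chosen from the windows is relaxed at $\theta_*$. Consequently (2.12) and (2.16) hold uniformly in the window.

Let $\nu^\delta=\nu_*(\cdot-\delta)$. For $j,j'$ in the window and $\delta=(\vartheta^{j'}-\vartheta^j)/H$,

$$\frac{\xi^{j'}-\xi^j}{\sqrt H}=J_{\vartheta^j,H}(\nu^\delta-\nu_*)+o(1),\qquad Y_a^{j'}-Y_a^j=J_{\vartheta^j,H}(\partial_a\nu_*-\partial_a\nu^\delta).\tag{2.17}$$

By (2.6) and (2.7), $|\delta|\le CH^{-1/2}\|\xi^{j'}-\xi^j\|+o(1)$. Since $\nu_*$ has bounded variation, weak convergence of dipoles gives, as $\delta\to0$,

$$\|\nu^\delta-\nu_*+\partial_\delta\nu_*\|_{\theta_*}=o(|\delta|),\qquad\|\partial_a\nu^\delta-\partial_a\nu_*\|_{\theta_*}\to0.\tag{2.18}$$

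Split the window into $M$ blocks of $W/M+O(1)$ steps. Let $\lambda\sqrt H$ be the path length in a block $[j,j']$. By (2.15) and the Cauchy–Schwarz inequality, $\lambda\le CM^{-1/2}$. Hence (2.17) and (2.18) give numbers $\varepsilon_M\to0$ such that

$$\begin{aligned}H^{-1/2}\sum_{l=j}^{j'-1}\langle\xi^{l+1}-\xi^l,Y_a^l\rangle&=H^{-1/2}\langle\xi^{j'}-\xi^j,Y_a^j\rangle+O(\varepsilon_M\lambda)+o(1)\\&=a\cdot G(\theta_*)\frac{\vartheta^{j'}-\vartheta^j}H+O(\varepsilon_M\lambda)+o(1).\end{aligned}$$

Sum over the blocks. The numbers $\lambda$ have bounded sum, and by (2.16) the sum of the left sides tends to $a\cdot G(\theta_*)b(\theta_*)$. Let $n\to\infty$ and then $M\to\infty$. The claim follows because $G(\theta_*)$ is invertible. ∎

We can now prove the two convergence theorems. The first identifies the trajectory and the profile of the iterates.

**Theorem 2.10.** *Assume (A1)–(A4). Let $\mathcal C\subset\mathcal O$ be compact, $T>0$ and $A\ge1+\max_{\mathcal C}\mathcal R$. Suppose $\mathcal D(\xi^0)\le AH$ and $\vartheta^0\to\theta_0\in\operatorname{int}\mathcal C$. Let $j_*\le\infty$ be the first index with $\vartheta^j\notin\mathcal C$, and put $\bar\vartheta_n(t)=\vartheta^{\min(\lfloor t/\sigma\rfloor,\,j_*)}$.*

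1. *For all $j\le j_*$ we have $\mathcal D(\xi^j)\le AH$ and $\|\xi^j-X(\vartheta^j)\|\le C\sqrt H$.*
2. *Every subsequence of $\bar\vartheta_n$ has a further subsequence converging uniformly on $[0,T]$. Every limit starts at $\theta_0$ and solves (2.8) until it reaches $\partial\mathcal C$. In particular, if that solution is unique and stays in $\operatorname{int}\mathcal C$, the whole sequence converges to it.*
3. *Apart from $o(1/\sigma)$ indices, the iterates with $j<\min(j_*,T/\sigma)$ satisfy, uniformly,*
$$\xi^j=\int X(\vartheta^j+Hu)\,d\nu_{\vartheta^j}(u)+o(\sqrt H),\qquad\operatorname{dist}(\xi^j,\mathcal M)\ge c\sqrt H .$$

The condition on $\mathcal D(\xi^0)$ holds, for large $A$, whenever the scheme starts at a sample.

*Proof.* (1) There is $c>0$ such that, for large $n$, the conditions $\vartheta(\xi)\in\mathcal C$ and $(A-\frac12)H\le\mathcal D(\xi)\le AH$ imply $\|w\|^2\ge cH$. Otherwise a subsequence of counterexamples would be relaxed, and Lemma 2.5 would give $\lim\mathcal D(\xi)/H\le A-1$.

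Since $h^2/H=o(H)$, Lemma 2.4(3) shows that $\mathcal D$ decreases in this range. Below this range it increases by at most $o(H)$ in one step. The claim follows by induction and Lemma 2.4(1).

(2) Sum Lemma 2.4(3) over $j\le\min(j_*,T/\sigma)$. Since $H^2\le\sigma$ and $h\le\sigma$,

$$\sum_j\|w^j\|^2\le CH+\frac{Ch^2}{\sigma H}\le\frac{C\sigma}H,\qquad\text{that is,}\qquad\sigma\sum_je_j^2\le C.\tag{2.19}$$

Every step has length at most $C\sqrt H$. Cut the path from $\xi^j$ to $\xi^{j'}$ whenever the length since the last cut reaches $\sqrt H$. By part (1) and (2.3), each piece moves $\vartheta$ by at most $CH$. Counting the pieces with (2.15) gives

$$|\vartheta^{j'}-\vartheta^j|\le CH+C\sigma\sum_{l=j}^{j'-1}(1+e_l).\tag{2.20}$$

Together with (2.19), this yields $|\bar\vartheta_n(t')-\bar\vartheta_n(t)|\le C|t'-t|^{1/2}+o(1)$. Compactness follows from the Arzelà–Ascoli theorem.

Let $\theta$ be a limit with $\theta([0,t])\subset\operatorname{int}\mathcal C$. Along the subsequence, $j_*>t/\sigma$ for large $n$. Divide the first $\lfloor t/\sigma\rfloor$ steps into windows of length $W$. The remainder contributes $o(1)$ to the displacement.

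Fix $B\ge1$ and call a window bad if it violates the bound on $\sum e_j^2$ in Lemma 2.9. By (2.19), the bad windows occupy rescaled time at most $C/B$. By (2.20) and the Cauchy–Schwarz inequality, they contribute at most $C/\sqrt B$ to the displacement. On every other window the displacement is $W\sigma(b(\vartheta^{j_0})+o(1))$. This holds uniformly, by Lemma 2.9, compactness of $\mathcal C$ and continuity of $b$. Hence

$$\Big|\theta(t)-\theta_0-\int_0^tb(\theta(s))\,ds\Big|\le\frac C{\sqrt B},$$

where $C$ does not depend on $B$. Let $B\to\infty$.

(3) By (2.19), at most $C/H=o(1/\sigma)$ indices have $\|w^j\|^2>\sigma$. Every sequence chosen from the other indices has a relaxed subsequence. So (2.12) and continuity of $\nu_\theta$ give the profile.

By part (1) and (2.3), a nearest point of $\mathcal M$ has parameter $\vartheta^j+Hu$ with $u$ bounded. The lower bound then follows from (2.13), because $\|\nu_\theta-\delta_u\|_\theta$ is continuous in $(\theta,u)$ and is positive by (2.5). ∎

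The second theorem controls all later times.

**Theorem 2.11.** *In the setting of Theorem 2.10, suppose $b=-M\nabla\Phi$ on $\mathcal C$, where $\Phi\in C^1(\Theta)$ and $M(\theta)$ is positive definite. Suppose $\Phi(\theta_0)<\min_{\partial\mathcal C}\Phi$, and that $\Phi$ has only one critical point $\theta^\star$ in $\mathcal C$. Then $\xi^{j_n}\to X(\theta^\star)$ in $L^2(Z)$ whenever $\sigma j_n\to\infty$.*

*Proof.* The point $\theta^\star$ is the unique minimiser of $\Phi$ on $\mathcal C$. Choose $c_0$ with $\Phi(\theta_0)<c_0<\min_{\partial\mathcal C}\Phi$, and let $\mathcal C_0=\mathcal C\cap\{\Phi\le c_0\}$. Take $\varepsilon>0$ with $\Phi(\theta^\star)+2\varepsilon<c_0$. Solutions of (2.8) starting in $\mathcal C_0$ remain there. By compactness they all satisfy $\Phi\le\Phi(\theta^\star)+\varepsilon$ after a common time $T$.

Call $\xi$ admissible if $\mathcal D(\xi)\le AH$ and $\vartheta(\xi)\in\mathcal C_0$. For large $n$, every run with an admissible start keeps $\vartheta^j\in\mathcal C$ for $\sigma j\le3T$, and satisfies $\Phi(\vartheta^j)\le\Phi(\theta^\star)+2\varepsilon$ for $T\le\sigma j\le3T$. Indeed, a sequence of counterexamples would contradict Theorem 2.10(2).

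By Theorem 2.10(1), the iterate with index $\lceil T/\sigma\rceil$ is again admissible. Repeating the argument gives the bound on $\Phi$ for all $j\ge T/\sigma$. Let $\varepsilon\to0$ and use $\|\xi^j-X(\vartheta^j)\|\le C\sqrt H$. ∎

**Remark 2.12.** If $g=\nabla\mathcal E$, $K^2\ll kn$, $\eta<1$ and $S$ is positive definite, then (2.8) is the gradient flow of $E$ for a constant multiple of the metric $S^{-1}$. For $\eta=1$ the projection erases the gradient step to leading order. Finally, (2.8) depends on $g$ only through its values on $\mathcal M$. A learned gradient that satisfies (A3) and is exact on $\mathcal M$ therefore produces the same limit as the true gradient.

## 3 The Manifold of Discs

Let $Z=(0,1)^2$ and $\Theta=(0.25,0.75)^2\times(0.1,0.2)$. For $\theta=(c,r)$, let $\Omega_\theta$ be the disc with centre $c$ and radius $r$. This is the family of [11, Section 4.4] with the contrast held fixed. Assumption (A1) holds with $f=r^2-|z-c|^2$, and

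$$F_\theta=2\pi r\bar F,\qquad\bar F(u)=\frac1{2\pi}\int_0^{2\pi}|u_1\cos\omega+u_2\sin\omega+u_3|\,d\omega .$$

### 3.1 Three principal components suffice

**Proposition 3.1.** *For $q=3$ we have $\mathcal O=\Theta$, and $S$ is positive definite.*

*Proof.* *Step 1: comparison with Euclidean balls.* Write $u=(u',u_3)$, and put

$$y=\big(\sqrt{3/2}\,u',\sqrt3\,u_3\big),\qquad\mathbf e(\omega)=\big(\sqrt{2/3}\cos\omega,\sqrt{2/3}\sin\omega,1/\sqrt3\big).$$

Then $\bar F$ is the mean of $|\mathbf e(\omega)\cdot y|$, and the vectors $\mathbf e(\omega)$ and $\mathbf e(\omega\pm2\pi/3)$ are orthonormal. We claim that

$$\bar F^2\le|y|^2/3\le\tfrac85\bar F^2 .$$

The left inequality is the Cauchy–Schwarz inequality. If $|u'|\le|u_3|$, then $\bar F=|u_3|$ and $|y|^2/3\le\frac32\bar F^2$. Otherwise put $x=|u_3|/|u'|$. Then

$$\bar F=\frac2\pi|u'|\big(\sqrt{1-x^2}+x\arcsin x\big)\ge\frac2\pi|u'|\Big(1+\frac{x^2}2+\frac{x^4}{24}\Big),$$

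and so

$$\frac{|y|^2}{3\bar F^2}\le\frac{\pi^2}4\cdot\frac{1/2+x^2}{1+x^2+x^4/3}\le\frac85.$$

The last inequality holds because $\pi^2/4<2.47$ and $\frac8{15}t^2-0.87t+0.365$ has negative discriminant.

After a dilation, the $\bar F$-ball $B$ thus contains the Euclidean unit ball and lies in the ball of radius $\sqrt{8/5}$. Up to a common factor, the $\Lambda_l$ are the eigenvalues of

$$\mathcal Q(\psi)=\frac3{2\pi}\int_0^{2\pi}\mathcal Q_{\mathbf e(\omega)}(\psi)\,d\omega,\qquad\mathcal Q_{\mathbf e}(\psi)=\int_{\mathbb R}\Big(\int_{\mathbf e\cdot y>t}\psi\,dy\Big)^2dt,$$

on the mean zero functions in $L^2(B,dy)$. In the rest of this proof, $\|\cdot\|$ is the norm of $L^2(dy)$.

*Step 2: the unit ball.* If $\psi=a\cdot y$ on the unit ball, direct integration gives $\mathcal Q_{\mathbf e}(\psi)=\frac{16\pi^2}{315}(a\cdot\mathbf e)^2$ and $\|\psi\|^2=\frac{4\pi}{15}|a|^2$. Hence

$$\mathcal Q(\psi)=\frac{4\pi}{21}\|\psi\|^2.\tag{3.1}$$

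Now let $\psi$ be supported in the unit ball and orthogonal to the affine functions. Let $\psi_{\mathbf e}$ be its orthogonal projection, in $L^2$ of the ball, onto the functions of $t=\mathbf e\cdot y$. Put $\Psi(t)=\pi\int_t^1\psi_{\mathbf e}(s)(1-s^2)\,ds$. Then

$$\mathcal Q_{\mathbf e}(\psi)=\int_{-1}^1\Psi^2\,dt,\qquad\pi\|\psi_{\mathbf e}\|^2=\int_{-1}^1\frac{\Psi'^2}{1-t^2}\,dt.$$

We show that $\mathcal Q_{\mathbf e}(\psi)\le\frac\pi{17}\|\psi_{\mathbf e}\|^2$. Even and odd parts decouple in both forms, so we treat them separately.

If $\psi_{\mathbf e}$ is even, then $\Psi$ is odd and $\Psi(0)=\Psi(1)=0$. Put $P(t)=t-t^3/3$. The Dirichlet Green function of $-(\Psi'/(1-t^2))'$ on $(0,1)$ is $P(t)(1-\frac32P(s))$ for $t\le s$. Its squared Hilbert–Schmidt norm is

$$2\int_0^1\Big(\frac{s^3}3-\frac{2s^5}{15}+\frac{s^7}{63}\Big)(1-s)^4\Big(1+\frac s2\Big)^2ds=\frac1{280}-\frac{13}{37800}+\frac1{72765}<\frac1{17^2}.$$

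This gives the bound in the even case.

If $\psi_{\mathbf e}$ is odd, expand it in the Gegenbauer polynomials $C_j=C_j^{3/2}$. Only $j\ge3$ occur. The equation $((1-t^2)^2C_j')'=-j(j+3)(1-t^2)C_j$ and orthogonality give

$$\int\Psi^2\,dt\le\int\frac{\Psi^2}{(1-t^2)^2}\,dt\le\frac\pi{18}\|\psi_{\mathbf e}\|^2 .$$

It remains to sum over an orthonormal triple $\mathbf e_1,\mathbf e_2,\mathbf e_3$. The uniform measure on the ball is a marginal of the uniform measure on $\mathbb S^4$, where the $C_j(\mathbf e\cdot y)$ are zonal harmonics. Different degrees are therefore orthogonal. By the addition formula, perpendicular directions have correlation $c_j=C_j(0)/C_j(1)$ in degree $j$.

Here $c_j=0$ for odd $j$, and $c_{2l}=(-1)^l\prod_{i=1}^l\frac{2i-1}{2i+2}$. So $-\frac14\le c_j\le\frac18$ for $j\ge1$. The eigenvalues $1+2c_j$ and $1-c_j$ of the $3\times3$ correlation matrix are then at most $\frac54$. Thus $\sum_i\|\psi_{\mathbf e_i}\|^2\le\frac54\|\psi\|^2$, and

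$$\mathcal Q(\psi)\le\frac{5\pi}{68}\|\psi\|^2.\tag{3.2}$$

*Step 3: conclusion.* Extension by zero preserves the Rayleigh quotient, and dilation by $t$ multiplies it by $t^4$. By (3.1), the third eigenvalue on $B$ is at least $\frac{16\pi}{84}$. By (3.2), every function on $B$ that is orthogonal to the affine functions has quotient at most

$$\Big(\frac85\Big)^2\frac{5\pi}{68}=\frac{16\pi}{85}<\frac{16\pi}{84}.$$

These functions have codimension three among the mean zero functions, so $\Lambda_4<\Lambda_3$. Moreover, no nonzero combination of $\psi_1,\psi_2,\psi_3$ is orthogonal to the linear functions. Hence $\bar u_1,\bar u_2,\bar u_3$ are independent, and $S$ is positive definite. ∎

### 3.2 The implicit total variation penalty

**Theorem 3.2.** *Let the $\theta_i$ be independent and uniform on $\Theta$, and let $x_i=X(\theta_i)$. Let $q=3$ and $\eta<1$, and let $g=\nabla\mathcal E$ satisfy (A3). Suppose*

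$$k\ll K\ll n,\qquad K\log n\ll k^2,\qquad\Big(\frac{K^2}{kn}\Big)^{1/3}\to\zeta\in[0,\infty].$$

*Then almost surely Theorem 2.10 applies to every compact $\mathcal C\subset\Theta$. There are constants $c_1,c_2>0$ and a positive diagonal matrix $S_1$, depending only on $|\Theta|$, such that the limiting flow is as follows.*

1. *If $\zeta<\infty$, then*
$$\dot\theta=-\frac{\tau(1-\eta)}{(1+\zeta)\,r}\,S_1\nabla\Phi(\theta),\qquad\Phi=\mathcal E(X)+\gamma\,\mathrm{TV}(X),\qquad\gamma=\frac{c_1\eta\,\zeta}{\tau(1-\eta)}.$$
*Under the hypotheses on $\Phi$ in Theorem 2.11, $\xi^{j_n}$ converges to the disc minimising $\Phi$ on $\mathcal C$ whenever $j_n\gg(n/k)^{1/3}$.*
2. *If $\zeta=\infty$, then $\dot c=0$ and $\dot r=-c_2\eta/r$, whatever the energy.*

*Proof.* Assumptions (A2) and (A4) hold almost surely with $\ell=C(\log n/n)^{1/3}$. Since $H^2/h\to\zeta$, we have $\alpha=1/(1+\zeta)$. Proposition 3.1 gives $\mathcal O=\Theta$.

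The density $\rho$ is constant and $F_\theta=2\pi r\bar F$, so $\nu_\theta$ and $\kappa_\theta$ do not depend on $\theta$. Therefore

$$\mathcal R=r\mathcal R_1,\qquad G=rG_1,\qquad S=S_1/r,$$

with constant $\mathcal R_1>0$, $G_1$ and $S_1$. Both matrices are symmetric and positive definite. They commute with rotations about the third axis, by uniqueness of $\nu_\theta$ and by the spectral gap respectively. Hence they are diagonal.

It follows that $G^{-1}\nabla\mathcal R=(0,0,c_2/r)$, where $c_2=\mathcal R_1/(G_1)_{33}$. Substitute this into (2.8), use $\mathrm{TV}(X(\theta))=2\pi r$, and set $c_1=c_2/(2\pi(S_1)_{33})$. ∎

All three regimes occur. For example, take $k=\lfloor n^{1/2}\rfloor$ and $K=\lfloor n^s\rfloor$ with $\frac12<s<1$. The threshold is then $s=\frac34$.

The threshold is sharp even for exact data. Suppose $\mathcal E(x)=\frac12\|Ax-AX(\theta^\dagger)\|_Y^2$ with $\theta^\dagger\in\Theta$. Then $\theta^\dagger$ is an equilibrium of the limiting flow if and only if $\zeta=0$. For $\zeta>0$, the scheme started at the true image moves away from it by a distance that does not vanish as $n\to\infty$.

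## 4 Summary and Conclusions

Point-cloud gradient descent can converge on manifolds of shapes, although they have no tangent planes. Its iterates follow a family of images whose edges are blurred over a width $(K/n)^{1/d}$, and the averaged PCA step is asymptotically tangent to that family. The projection step adds a drift towards shapes whose neighbours have small variance. For uniformly sampled discs this drift is a total variation penalty, which gives a precise form to the suggestion in [11] that the projection regularises.

The results do not cover the full experiment of [11]. There the contrast also varies, and the continuum photoacoustic operator with ideal detectors does not satisfy (A3). We have not treated $k\asymp K$, and the compactness argument gives no rate of convergence for the trajectory. For general families the spectral gap at the particular rank $q=d$ remains a hypothesis, although Remark 2.2 always supplies suitable ranks locally.
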